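# A Short Proof that Simple Causal Structures Can Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Geiger, Paz and Pearl gave an efficient algorithm that decides whether a strictly-positive distribution is well-represented by a simple Bayesian network and, if so, recovers that network up to isomorphism. Their proof relies on the soundness of d-separation, on the graphical characterization of isomorphic networks, and on an induction that eliminates variables by means of the graphoid axioms. This paper proves the full result with none of these three tools. The central step is a normalization: the distribution of a variable given its parents can be computed from its distribution given all other variables, by dividing out the factors of its children and rescaling. The same proof applies to Gaussian distributions.

## 1 Introduction

Dependence is a symmetric relation and causation is not. Any method that reads causal direction from a distribution must therefore explain why the links of the underlying structure remain visible, and why the observed dependencies force some of their directions. A common answer is to postulate that the distribution has no independencies beyond those implied by its graph. Geiger, Paz and Pearl [3] showed that less is needed when the graph is a *simple* directed acyclic graph (dag), one in which the parents of each node have disjoint ancestries. It suffices that the distribution be strictly positive and that variables with overlapping ancestries be marginally dependent.

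For example, suppose that the season influences flu, and that flu and anemia each influence both fatigue and headache. The algorithm of [3] separates flu from anemia because they are marginally independent. It separates fatigue from headache because they are independent given everything else. The difficulty is to show that this second test never destroys a true link, such as the one from season to flu. The hypothesis promises that these two variables are marginally dependent, but the test conditions on all other variables, including their consequences.

The proof in [3] meets this difficulty by removing variables from the conditioning set one at a time. Each removal invokes the soundness of d-separation [9] and a consequence of the graphoid axioms. Uniqueness is then deduced from the characterization of isomorphic networks in [8]. We replace the induction by a pair of mutually inverse formulas, which show together that true links survive the test and that false links between nodes with no common child do not. We replace the characterization by the identity $P(r)P(s\mid r)=P(s)P(r\mid s)$. No outside theorem is assumed.

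Several ingredients are old. The first of the two formulas is the one Pearl uses for stochastic simulation [7]; our observation is that inverting it disposes of the induction. For Gaussian distributions a direct argument was already available from the inverse covariance matrix, as in Loh and Bühlmann [5] and Ng et al. [6]. Summing out non-ancestors is a standard device [4], and the link reversal we use is the simplest case of Chickering's covered reversals [1]. De Campos and Huete [2] recover simple dags by a different algorithm, based on tests of order zero and one. For the theorem treated here, we know of no earlier proof other than that of [3].

Section 2 fixes the definitions, Section 3 presents the algorithm and its correctness, and Section 4 treats Gaussian distributions. The supporting claims are proved in the appendix.

## 2 Bayesian Networks: Background and Definitions

Let $P$ be a distribution over a finite set $U$ of variables, each with finitely many values. It is *strictly positive* if every joint value has positive probability. We write $I(X,Z,Y)$ when $X$ and $Y$ are independent given $Z$ under $P$. Expressions such as $P(b\mid Z)$ are regarded as functions of the values of the variables. A function is *free of* $a$ if changing the value of $a$ alone never changes it. For strictly-positive $P$, the statement $I(a,Z,b)$ says exactly that $P(b\mid a,Z)$ is free of $a$, in which case it equals $P(b\mid Z)$.

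**Definition** Let $D$ be a dag on $U$, and let $\pi(v)$ be the set of parents of $v$. The distribution $P$ *factors over* $D$ if

$$P(U)=\prod_{v\in U}P(v\mid\pi(v)),\tag{1}$$

where a probability conditioned on a null event is read as zero. The dag $D$ is a *Bayesian network representing* $P$ if $P$ factors over $D$ but over no dag obtained from $D$ by deleting a link. Two dags are *isomorphic* if they represent the same distributions.

Thus, when $D$ represents a strictly-positive $P$ and $a\neq b$,

$$P(b\mid\pi(b))\text{ is free of }a\iff a\notin\pi(b).\tag{2}$$

Indeed, if this factor were free of a parent $a$, the link $a\to b$ could be deleted.

**Definition** The *skeleton* of $D$ is its underlying undirected graph. A *head-to-head connection* is a pair of distinct links $a\to b\leftarrow c$. A *trek* is a path of the skeleton that contains no head-to-head connection. Two distinct nodes are *related* if a trek joins them.

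Let $A(v)$ consist of $v$ and its ancestors. Then $a$ and $b$ are related exactly when $A(a)$ meets $A(b)$. In one direction, a trek consists of two directed paths, possibly of length zero, leaving a single node. In the other, among all pairs of directed paths from a single node to $a$ and to $b$, a pair of least total length forms a trek.

**Definition** A dag is *simple* if no two nodes with a common child are related. A Bayesian network representing $P$ represents it *well* if $I(a,\emptyset,b)$ fails for all related $a$ and $b$.

These notions are those of [3]. For brevity, we call a simple Bayesian network that represents $P$ well a *solution* for $P$. The following familiar fact is all we need to know about marginal independence.

**Lemma 1** *Let $D$ be a solution for a strictly-positive $P$. Then $I(a,\emptyset,b)$ holds if and only if $a$ and $b$ are unrelated in $D$.*

## 3 The Main Result

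We restate the procedure of [3], keeping its step numbers.

**The Recovery Algorithm**

**Input:** A strictly-positive distribution $P$ over $U$.
**Output:** A solution for $P$, or FAIL.

1. Join every two variables by an undirected edge.
2. Delete $a-b$ if $I(a,U\setminus\{a,b\},b)$ holds.
3. Delete $a-b$ if $I(a,\emptyset,b)$ holds.
4. For each path $a-b-c$ of the remaining graph such that $I(a,\emptyset,c)$ holds, draw the arrows $a\to b\leftarrow c$. (An edge that receives both directions means FAIL.)
5. Complete the orientation as follows.
   - (a) Give label 1 to each node where two arrowheads meet, and label 0 to the rest.
   - (b) As long as some undirected edge has end-labels $(1,0)$ and none has $(1,1)$, direct the $(1,0)$ edges toward their 0 ends and relabel those ends 1.
   - (c) FAIL if an undirected edge has end-labels $(1,1)$.
   - (d) FAIL if the undirected edges do not form a forest.
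   - (e) Orient each tree of this forest in any way that gives it no head-to-head connection. Equivalently, choose a root for each tree and direct its edges away from the root.
   - (f) FAIL if the result is not a simple dag.
6. Output the dag if it represents $P$ well, and FAIL otherwise.

**Theorem 2 (Main theorem)** *Let $P$ be strictly positive. If $P$ has no solution, the algorithm fails. Otherwise it never fails, and its possible outputs are exactly the solutions for $P$. All solutions are isomorphic, and they share the same skeleton and head-to-head connections.*

Three claims lead to this theorem. The first explains step 2.

**Theorem 3** *Let $D$ be any Bayesian network representing a strictly-positive $P$, and let $a$ and $b$ be distinct nodes with no common child. Then $I(a,U\setminus\{a,b\},b)$ holds if and only if $a$ and $b$ are not adjacent in $D$.*

Since $D$ need not be simple, this covers Theorem 2 of [3] in the more general, non-triangular form given in the appendix of that paper. In a simple dag, the pairs that Theorem 3 leaves out are unrelated, so Lemma 1 applies to them. This gives the second claim.

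**Theorem 4** *Let $D$ be a solution for a strictly-positive $P$. Then step 3 ends with the skeleton of $D$, and step 4 draws exactly the head-to-head connections of $D$.*

In particular, step 4 gives no edge both directions. Theorem 4 therefore contains Theorems 3, 4 and 5 of [3]. The third claim accounts for the choice of roots in step 5(e).

**Lemma 5** *Suppose that in a dag $D$ the node $r$ has no parent and is the only parent of $s$. Reversing $r\to s$ gives a dag $D'$ isomorphic to $D$. If $D$ is a solution for $P$, so is $D'$.*

It remains to follow the algorithm through step 5.

**Proof of Theorem 2:** Steps 5(f) and 6 allow only solutions to be output, so the algorithm fails when there is none. Otherwise, let $D$ be any solution. By Theorem 4, step 5(a) gives label 1 precisely to the nodes with two or more parents in $D$, and at that moment:

$$\text{the arrows drawn are exactly the links of }D\text{ that enter nodes labeled 1.}\tag{3}$$

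While (3) holds, each undirected edge points, in $D$, to a node labeled 0. Hence no undirected edge has end-labels $(1,1)$, and step 5(b) directs each $(1,0)$ edge as $D$ does. That edge is the only link of $D$ entering the relabeled node, since nodes labeled 0 have at most one parent. So (3) persists, and step 5(c) does not fail.

When step 5(b) stops, both ends of every undirected edge are labeled 0, and by (3) these edges are all the links of $D$ that enter nodes labeled 0. They contain no cycle, because an acyclic orientation of a cycle gives some node two parents. So step 5(d) does not fail, and the nodes labeled 0 are partitioned into trees. In $D$, no link enters such a tree from outside, and the tree has no head-to-head connection, so it is directed away from a root. Thus $D$ is one of the possible results of step 5(e).

Moving the root of one of these trees to a neighbor in the tree is exactly the reversal of Lemma 5. Any choice of roots can be reached by such moves. Hence every result of step 5(e) is a solution isomorphic to $D$, and passes steps 5(f) and 6.

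Since $D$ was arbitrary, the solutions and the possible outputs coincide, and all are isomorphic. Their common skeleton and head-to-head connections are given by Theorem 4. □

**Corollary 6** *If a strictly-positive $P$ has a solution, the number of solutions is the product of the numbers of nodes of the trees in step 5(e). A link has the same direction in all solutions if and only if it is directed in step 4 or 5(b).*

**Proof:** Solutions correspond one-to-one to choices of roots, and either end of a tree edge may be chosen as the root. □

In the example of Section 1, the only tree with more than one node joins season and flu. There are two solutions, and both contain the four arrows into the symptoms.

## 4 Gaussian Bayesian Networks

Let $P$ be a Gaussian distribution with zero means and a nonsingular covariance matrix. All its marginal and conditional densities are positive and continuous. Our proofs then hold as written, with densities for probabilities and integrals for sums. The two normalizing integrals in the proof of Theorem 3 are finite and positive: in the notation used there, they equal $P(U\setminus\{b\})/g$ and its reciprocal.

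In this setting, (1) says that the variables satisfy equations

$$v=\sum_{u\in\pi(v)}\beta_{uv}\,u+\varepsilon_v$$

with independent Gaussian noise terms of variances $\sigma_v^2>0$. A link can be deleted exactly when its coefficient is zero, and marginal independence means zero correlation. In a simple dag the parents of $v$ are uncorrelated, so $\operatorname{cov}(u,v)=\beta_{uv}\operatorname{var}(u)$ for each parent $u$. Requiring related nodes to be correlated therefore already excludes zero coefficients. The solutions are thus precisely the simple Gaussian networks that represent $P$ well in the sense of [3], and Theorem 2 gives the Gaussian result of that paper too.

For comparison, the known formula for an off-diagonal entry of the inverse covariance matrix [5, 6] is

$$\Theta_{ab}=-\frac{\beta_{ab}}{\sigma_b^2}-\frac{\beta_{ba}}{\sigma_a^2}+\sum_c\frac{\beta_{ac}\beta_{bc}}{\sigma_c^2},$$

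where absent links have coefficient zero. It shows that only a common child can cancel a link. The normalization in the appendix makes the same fact equally visible without linearity.

## 5 Summary and Discussion

The recovery theorem follows from three operations on the product (1). Summing out non-ancestors explains the marginal test. Normalizing over one variable explains the test that conditions on all others. Exchanging $P(r)P(s\mid r)$ for $P(s)P(r\mid s)$ accounts for all remaining freedom of orientation. The hypotheses and the algorithm, and hence its complexity, are those of [3].

The original method retains one advantage. Its induction manipulates independence statements axiomatically, so it can also be applied to independence relations that do not come from a distribution. Our calculation uses the probabilities themselves. This costs nothing for the theorem as stated in [3], which concerns strictly-positive distributions.

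## References

[1] Chickering, D. M. 1995. A transformational characterization of equivalent Bayesian network structures. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, pp. 87–98.

[2] de Campos, L. M.; and Huete, J. F. 1997. On the use of independence relationships for learning simplified belief networks. *International Journal of Intelligent Systems*, 12.

[3] Geiger, D.; Paz, A.; and Pearl, J. 1991. Learning simple causal structures. Technical Report CSD-910022 (R-152), UCLA. Published in *International Journal of Intelligent Systems*, 8, 1993.

[4] Lauritzen, S. L.; Dawid, A. P.; Larsen, B. N.; and Leimer, H.-G. 1990. Independence properties of directed Markov fields. *Networks*, 20:491–505.

[5] Loh, P.-L.; and Bühlmann, P. 2014. High-dimensional learning of linear causal networks via inverse covariance estimation. *Journal of Machine Learning Research*, 15. arXiv:1311.3492.

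[6] Ng, I.; Zheng, Y.; Zhang, J.; and Zhang, K. 2021. Reliable causal discovery with improved exact search and weaker assumptions. In *Advances in Neural Information Processing Systems 34*. arXiv:2201.05666.

[7] Pearl, J. 1987. Evidential reasoning using stochastic simulation of causal models. *Artificial Intelligence*, 32:245–257.

[8] Pearl, J.; Geiger, D.; and Verma, T. S. 1989. The logic of influence diagrams. In R. M. Oliver and J. Q. Smith (eds.), *Influence Diagrams, Belief Nets and Decision Analysis*, chapter 3. Wiley, New York.

[9] Verma, T. S.; and Pearl, J. 1990. Causal networks: Semantics and expressiveness. In *Uncertainty in Artificial Intelligence 4*, pp. 69–76. North-Holland, Amsterdam.

## Appendix: Proofs

**Lemma 1** *Let $D$ be a solution for a strictly-positive $P$. Then $I(a,\emptyset,b)$ holds if and only if $a$ and $b$ are unrelated in $D$.*

**Proof:** Related nodes are dependent by the definition of a solution. If $a$ and $b$ are unrelated, sum (1) over the variables outside $A(a)\cup A(b)$, taking children before parents. When its turn comes, each such variable occurs only in its own factor, which sums to 1. What remains is a function of $A(a)$ times a function of $A(b)$. These two disjoint sets are therefore independent, and so are $a$ and $b$. □

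**Theorem 3** *Let $D$ be any Bayesian network representing a strictly-positive $P$, and let $a$ and $b$ be distinct nodes with no common child. Then $I(a,U\setminus\{a,b\},b)$ holds if and only if $a$ and $b$ are not adjacent in $D$.*

**Proof:** By symmetry and acyclicity, we may assume that $a$ is not a child of $b$. Write (1) as $P(U)=k\,h\,g$, where $k=P(b\mid\pi(b))$, $h$ is the product of the factors of the children of $b$, and $g$ is the product of the other factors. All three are positive. The function $g$ is free of $b$. The function $h$ is free of $a$, because $a$ is neither a child of $b$ nor a parent of one.

Put $q=P(b\mid U\setminus\{b\})$, and let $\sum_b$ denote summation over the values of $b$. Then

$$q=\frac{kh}{\sum_b kh}\qquad\text{and}\qquad k=\frac{q/h}{\sum_b q/h}.$$

The first formula holds because $g$ cancels. The second follows because $q/h$ is $k$ times a function free of $b$, and $\sum_b k=1$.

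As $h$ is free of $a$, the two formulas show that $q$ is free of $a$ if and only if $k$ is. The former condition is $I(a,U\setminus\{a,b\},b)$. By (2), the latter is $a\notin\pi(b)$, which here means that $a$ and $b$ are not adjacent. □

**Theorem 4** *Let $D$ be a solution for a strictly-positive $P$. Then step 3 ends with the skeleton of $D$, and step 4 draws exactly the head-to-head connections of $D$.*

**Proof:** Two nodes with a common child are unrelated. Hence they are not adjacent in $D$, and by Lemma 1 their edge is absent after step 3. For any other pair, Theorem 3 says that the edge survives step 2 exactly when the nodes are adjacent in $D$. Adjacent nodes are related, so their edge survives step 3 as well.

Now let $a-b-c$ be a path of the skeleton. If it is head-to-head in $D$, then $a$ and $c$ are unrelated because $D$ is simple. Otherwise the path is a trek, and they are related. By Lemma 1, step 4 acts in the first case and not in the second. □

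**Lemma 5** *Suppose that in a dag $D$ the node $r$ has no parent and is the only parent of $s$. Reversing $r\to s$ gives a dag $D'$ isomorphic to $D$. If $D$ is a solution for $P$, so is $D'$.*

**Proof:** The node $s$ has no parent in $D'$, so the new link lies on no directed cycle. Every distribution $Q$, positive or not, satisfies

$$Q(r)\,Q(s\mid r)=Q(s)\,Q(r\mid s).$$

The other factors in (1) are unchanged, so $Q$ factors over $D$ if and only if it factors over $D'$. The same holds after any other link is deleted from both dags, and deleting the link between $r$ and $s$ makes them identical. Thus $D$ and $D'$ represent the same distributions.

The reversed link belongs to no head-to-head connection in either dag, since in each its head has only one parent. The dags therefore have the same head-to-head connections and the same treks. So if $D$ is simple and represents $P$ well, the same is true of $D'$. □
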